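\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\up}[1]{\overline{#1}}
\newcommand{\lo}[1]{\underline{#1}}

\begin{document}

\title{A Proof without Submodularity for\\ Opinion-aware Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Opinion-aware influence maximization (OIM) asks for $k$ seed users whose cascade reaches many users who like a product and few who dislike it.
Wang and Wang gave a sandwich algorithm for OIM with the guarantee $(1-1/e)\rho\cdot\mathrm{OPT}-O(\varepsilon kn)$ and failure probability $\delta kn$, where $\rho$ is a data-dependent ratio.
Their analysis rests on the theory of submodular maximization.
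We give a short proof that uses no submodularity, and whose only outside ingredient is Hoeffding's inequality.
For the same algorithm and sample size, it yields the stronger guarantee $\rho\cdot\mathrm{OPT}-2\varepsilon n$ with failure probability $\delta$.
We also make explicit two sign conditions that the original argument assumes tacitly, and show that the original statement is false if either is dropped.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Influence maximization (IM)~\cite{KKT} models a viral marketing campaign in which a few seed users start a cascade and every user reached counts as a gain.
When some users dislike the product, reaching them is a loss.
Wang and Wang~\cite{WW} therefore study opinion-aware influence maximization (OIM), whose objective is the positive spread minus the negative spread.
This objective is neither monotone nor submodular.
Their algorithm, \textsc{SandwichGreedy}, estimates it from reverse reachable (RR) sets and runs the greedy rule on the estimate, on an upper bound, and on a lower bound.
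Their main theorem~\cite[Theorem~1]{WW} gives a data-dependent approximation factor for the best of the three results.

The proof in~\cite{WW} follows the standard sandwich analysis~\cite{LCL}.
It calls on the submodularity of coverage functions, on the modular bounds for general submodular functions~\cite{IB}, and on the $(1-1/e)$ theorem of Nemhauser, Wolsey, and Fisher~\cite{NWF}.
It then tracks the sampling error per user, per seed set, and per greedy round.

In this work, we show that these steps can be avoided.
The two bounds can be checked on a single RR set, where they say that an intersection is nonempty if it contains a specified node, and only if its size is at least one.
Each bound is a constant plus a sum of node weights, so the greedy rule just sorts the weights and loses nothing.
The sampling error is paid once for the output and once for the optimum.
This also closes a gap: \cite{WW} applies the $(1-1/e)$ theorem on the premise that both bounds are monotone, whereas an isolated negative user has weight $-1$ in both.
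The contributions are as follows.
\begin{itemize}
  \item We prove the main theorem of~\cite{WW} from two short lemmas. The proof removes the factor $1-1/e$, a factor $k$ from the additive error, and a factor $kn$ from the failure probability. (Section~\ref{sec:alg})
  \item We show that neither of the theorem's two tacit sign conditions can be omitted. (Section~\ref{sec:ex})
\end{itemize}

\section{Related Work}
\label{sec:related}

Two lines of work supply the ideas used here: \emph{influence estimation} and \emph{sandwich approximation}.

\smallskip\noindent\textbf{Influence Estimation:}
Kempe \emph{et al.}~\cite{KKT} described the independent cascade as reachability in a random subgraph, and Borgs \emph{et al.}~\cite{BBCL} introduced RR sets for IM.
Treating a whole simulation as one bounded random variable and taking a union bound over seed sets is a standard argument, presented for instance by Sadeh \emph{et al.}~\cite{SCK}.
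Lemma~\ref{lm:est} is that argument with signed users.

\smallskip\noindent\textbf{Sandwich Approximation:}
The sandwich strategy, its ratio, and the comparison with the optimum through the two bounds are due to Lu \emph{et al.}~\cite{LCL}.
Apart from~\cite{WW}, theirs is the closest earlier proof.
Later applications~\cite{Activity,TN,Chen} likewise maximize submodular bounds approximately, and Chen~\cite{Chen} corrects an unrelated flaw in a sandwich guarantee for influence minimization.
The bounds used in~\cite{WW} are taken from Iyer and Bilmes~\cite{IB}, whose modular-modular procedure already exploits the fact that a difference of such bounds can be optimized exactly.
Wu \emph{et al.}~\cite{WZD} also discuss sandwich methods built on modular bounds.
We claim no novelty for these ideas.
Our point is that, once the bounds are evaluated on one RR set, they give the theorem of~\cite{WW} without any result about submodular functions.

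\section{Problem Formulation}
\label{sec:def}

Let $G=(V,E,w)$ be a directed graph with $n\ge2$ users and edge probabilities $w(e)\in[0,1]$.
Each user $u$ has a fixed opinion $o_u\in\{1,0,-1\}$ of the target item; how it was learned plays no role.
Let $V^+$ and $V^-$ be the sets of users with opinions $1$ and $-1$.
In a cascade from $T\subseteq V$, the nodes of $T$ are active at step $0$.
In each later step, every node activated in the preceding step tries once to activate each inactive out-neighbor, succeeding along edge $e$ independently with probability $w(e)$.
Write $T\leadsto u$ if $u$ is eventually active.
The objective, denoted by $\mathbb{E}[I_G(T)]$ in~\cite{WW}, is
\[
  F(T)=\sum_{u\in V}o_u\Pr[T\leadsto u].
\]

\begin{definition}[OIM~\cite{WW}]
Given $G$, the opinions, and $1\le k\le n$, find a set of $k$ nodes that maximizes $F$.
\end{definition}

We fix an optimal set $S^*$.
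For a set function $f$, we write $f(v\mid T)=f(T\cup\{v\})-f(T)$.

\section{The Algorithm and Its Analysis}
\label{sec:alg}

We recall the estimator of~\cite{WW} and bound its error in Section~\ref{subsec:est}.
We then recall the seed selection and prove the main theorem in Section~\ref{subsec:sel}.

\subsection{Opinion-aware Influence Estimation}
\label{subsec:est}

Draw independent subgraphs $G_1,\dots,G_l$ of $G$, each keeping every edge $e$ independently with probability $w(e)$.
The RR set $\mathcal{R}_{u,i}$ consists of the nodes that can reach $u$ in $G_i$, including $u$.
For nonempty $R\subseteq V$, let $h_R(T)$ be $1$ if $R\cap T\ne\emptyset$ and $0$ otherwise.
The estimator of $F$ is
\begin{equation}\label{eq:sigma}
  \sigma=\sigma^+-\sigma^-,\qquad
  \sigma^{\pm}=\frac1l\sum_{i=1}^{l}\sum_{u\in V^{\pm}}h_{\mathcal{R}_{u,i}}.
\end{equation}
Given $\varepsilon,\delta\in(0,1)$, we require
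\begin{equation}\label{eq:l}
  l\ \ge\ \frac{1}{2\varepsilon^2}\ln\frac{2n^k}{\delta}.
\end{equation}
The sample size in~\cite{WW}, of order $\varepsilon^{-2}k\log n\log(1/\delta)$, is enough.\footnote{The guarantee in~\cite{WW} is vacuous unless $\delta<1/(kn)\le1/2$, and then $\ln(2n^k/\delta)\le3k\log_2 n\log_2(1/\delta)$. Changing the constant in $l$ only rescales $\varepsilon$.}

\begin{lemma}\label{lm:est}
With probability at least $1-\delta$, every $T\subseteq V$ with $1\le|T|\le k$ satisfies $|\sigma(T)-F(T)|\le\varepsilon n$.
\end{lemma}
\begin{proof}
Fix $T$.
A cascade tries each edge at most once, so we may toss its coins in advance and let an attempt succeed when its edge lies in $G_i$.
Then $T\leadsto u$ exactly when $T$ meets $\mathcal{R}_{u,i}$.
Hence $\sigma(T)$ is the average of the $l$ independent variables $\sum_u o_u h_{\mathcal{R}_{u,i}}(T)$, each with mean $F(T)$ and values in $[-|V^-|,|V^+|]$.
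Hoeffding's inequality~\cite{Hoeffding} states that an average of $l$ independent variables, each confined to an interval of length at most $n$, deviates from its mean by more than $\varepsilon n$ with probability at most $2e^{-2l\varepsilon^2}$.
By~\eqref{eq:l} this is at most $\delta/n^k$, and there are at most $n^k$ sets $T$.
\end{proof}

\subsection{Seed Selection}
\label{subsec:sel}

Choose any set $X\subseteq V$ and any ordering of $V$, and let $P_v$ be the set of nodes preceding $v$.
For a set function $f$, put
\begin{align}
  \up f(T)&=f(X)-\sum_{v\in X\setminus T}f(v\mid X\setminus\{v\})\notag\\
          &\qquad\qquad+\sum_{v\in T\setminus X}f(v\mid\emptyset),\label{eq:up}\\
  \lo f(T)&=\sum_{v\in T}f(v\mid P_v).\label{eq:lo}
\end{align}
The two bounds used in Algorithm~\ref{alg:sg} are defined by\footnote{We correct three misprints in~\cite{WW}. Its version of~\eqref{eq:up} has $T\setminus\{v\}$ where the formula it takes from~\cite{IB} has $X\setminus\{v\}$; as printed it is not an upper bound (take $f=h_X$, $|X|=2$, $T=\emptyset$). Its pseudocode omits the bars on $\sigma$ in two marginal gains, where we follow its text. Its theorem writes $S$ once for the output $S'$.}
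\[
  \up\sigma:=\up{\sigma^+}-\lo{\sigma^-},\qquad
  \lo\sigma:=\lo{\sigma^+}-\up{\sigma^-}.
\]
As in~\cite{WW}, a greedy round may pick a node that was already chosen, with gain $0$.
All our results also hold if such repeats are forbidden.

\begin{algorithm}[t]
  \small
  \caption{\textsc{SandwichGreedy} of Wang and Wang~\cite{WW}}
  \label{alg:sg}
  \begin{algorithmic}[1]
    \REQUIRE Graph $G$, opinions $o_u$, size $k$, parameters $\varepsilon,\delta$
    \ENSURE A set $S'$ of at most $k$ seeds
    \STATE Sample the RR sets and form $\sigma,\up\sigma,\lo\sigma$
    \FOR{$f=\sigma,\up\sigma,\lo\sigma$}
      \STATE $T_f\gets\emptyset$
      \FOR{$j=1$ to $k$}
        \STATE Add to $T_f$ a node $v\in V$ maximizing $f(v\mid T_f)$
      \ENDFOR
    \ENDFOR
    \STATE $(S,\up S,\lo S)\gets(T_\sigma,T_{\up\sigma},T_{\lo\sigma})$
    \STATE \textbf{return} a set $S'\in\{S,\up S,\lo S\}$ with the largest value of $\sigma$
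  \end{algorithmic}
\end{algorithm}

\smallskip\noindent\textbf{Theoretical Analysis:}
The next lemma holds for every outcome of the sampling.

\begin{lemma}\label{lm:det}
(a) $\lo\sigma\le\sigma\le\up\sigma$.
(b) $\up\sigma(\up S)\ge\up\sigma(S^*)$ and $\lo\sigma(\lo S)\ge\lo\sigma(S^*)$.
\end{lemma}
\begin{proof}
(a) Formulas~\eqref{eq:up} and~\eqref{eq:lo} are linear in $f$, so by~\eqref{eq:sigma} it suffices to show $\lo h\le h\le\up h$ for $h=h_R$.
The value $\lo h(T)$ is $1$ if $T$ contains the first node of $R$ and $0$ otherwise, so $\lo h\le h$.
If $|R\cap X|\le1$, then every marginal gain in~\eqref{eq:up} is the indicator of $v\in R$ and $h(X)=|R\cap X|$, so $\up h(T)=|R\cap T|\ge h(T)$.
If $|R\cap X|\ge2$, then the first sum in~\eqref{eq:up} vanishes, so $\up h(T)\ge1\ge h(T)$.

(b) By~\eqref{eq:up} and~\eqref{eq:lo}, each bound is a constant plus a sum of fixed real weights over the nodes of $T$.
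Before round $j$, one of the $j$ heaviest nodes is still unchosen, so that round gains at least the $j$-th largest weight.
The $k$ rounds thus gain at least the total weight of any $k$ nodes.
\end{proof}

The data-dependent ratio of~\cite{WW} is
\[
  \rho=\max\left\{\frac{\sigma(\up S)}{\up\sigma(\up S)},\ \frac{\lo\sigma(S^*)}{\sigma(S^*)}\right\},
\]
and the theorem there asserts that, with probability at least $1-\delta kn$,
\begin{equation}\label{eq:orig}
  F(S')\ge(1-1/e)\,\rho\,F(S^*)-O(\varepsilon kn).
\end{equation}
This presupposes that the estimated value of the optimum is positive and that the ratio is not negative:
\begin{equation}\label{eq:sign}
  \sigma(S^*)>0,\qquad\rho\ge0.
\end{equation}
Indeed, the proof in~\cite{WW} applies the $(1-1/e)$ theorem, a theorem about nonnegative functions, to $\lo\sigma$, and it divides by $\sigma(S^*)\ge\lo\sigma(S^*)$.
These premises imply~\eqref{eq:sign}.
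Section~\ref{sec:ex} shows that~\eqref{eq:orig} is false without either condition.

\begin{theorem}\label{thm:main}
With probability at least $1-\delta$, the output $S'$ of Algorithm~\ref{alg:sg} has the following property.
If~\eqref{eq:sign} holds, then
\[
  F(S')\ \ge\ c\,F(S^*)-2\varepsilon n\qquad\text{for every }c\in[0,\rho].
\]
In particular, $c=(1-1/e)\rho$ gives~\eqref{eq:orig}, and $c=\rho$ removes the factor $1-1/e$.
\end{theorem}
\begin{proof}
By the choice of $S'$ and Lemma~\ref{lm:det}, both numerators in $\rho$ are at most $\sigma(S')$ and both denominators are at least $\sigma(S^*)$:
\begin{gather*}
  \sigma(\up S)\le\sigma(S'),\qquad
  \lo\sigma(S^*)\le\lo\sigma(\lo S)\le\sigma(\lo S)\le\sigma(S'),\\
  \up\sigma(\up S)\ge\up\sigma(S^*)\ge\sigma(S^*)>0.
\end{gather*}
Let $a$ and $b$ be the numerator and denominator of the fraction attaining $\rho$.
Then $c\,\sigma(S^*)\le\rho b=a\le\sigma(S')$.
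Also $a\le b$ by Lemma~\ref{lm:det}(a), so $c\le1$.
On the event of Lemma~\ref{lm:est}, therefore,
\begin{align*}
  F(S')&\ge\sigma(S')-\varepsilon n\ge c\,\sigma(S^*)-\varepsilon n\\
       &\ge c\,F(S^*)-2\varepsilon n.\qedhere
\end{align*}
\end{proof}

\section{Counterexamples}
\label{sec:ex}

This section is not needed for Theorem~\ref{thm:main}.
It shows that the conditions~\eqref{eq:sign} belong to the statement~\eqref{eq:orig}, whatever proof is used.
In both examples all edges have probability $1$, so $\sigma=F$ for every sample and~\eqref{eq:orig} fails with certainty.

\begin{example}[Dropping $\sigma(S^*)>0$]
Let $G$ have no edges, let every user be negative, and let $k=1$.
Then $\lo\sigma(T)=\sigma(T)=\up\sigma(T)=-|T|$, so $\rho=1$.
Inequality~\eqref{eq:orig} reads $-1\ge-(1-1/e)-O(\varepsilon n)$, which is false for small $\varepsilon$.
\end{example}

\begin{example}[Dropping $\rho\ge0$]
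Take an isolated negative user $z$ and three disjoint directed cycles: $A$ with $4$ positive users, $B$ with $3$ positive users, and $N$ with $6$ negative users.
Add one edge from $A$ to $N$ and one from $B$ to $N$.
Let $k=2$ and $X=\emptyset$, with any ordering.
A single seed in $\{z\}$, $A$, $B$, or $N$ has value $-1$, $-2$, $-3$, or $-6$, respectively.
The optimum takes one seed from $A$ and one from $B$, and has value $1$.

In $\lo\sigma$, the weight of a node is at most its value as a single seed, with equality for $z$.
So $\lo\sigma(S^*)\le-5$, and the runs on $\sigma$ and $\lo\sigma$ both start with $z$ and end with value at most $-1$.
In $\up\sigma$, the largest weight is $4$.
It occurs only in $A$, and every node of $A$ after the first has it.
Thus $\up S$ consists of two nodes of $A$, with $\up\sigma(\up S)=8$ and $\sigma(\up S)=-2$.
Hence $\rho=-1/4$ and $F(S')\le-1$, while~\eqref{eq:orig} demands $F(S')\ge-(1-1/e)/4-O(\varepsilon kn)$.
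This is false for small $\varepsilon$.
\end{example}

Even when~\eqref{eq:sign} fails, the bounds on the two numerators in the proof of Theorem~\ref{thm:main} remain valid.
With Lemma~\ref{lm:est} they give, with probability at least $1-\delta$ and regardless of signs,
\[
  F(S')\ge\max\{\sigma(\up S),\lo\sigma(S^*)\}-\varepsilon n.
\]

\section{Conclusion}

We derived the approximation guarantee of \textsc{SandwichGreedy} from an inspection of one RR set, a sorting argument, and one use of Hoeffding's inequality.
The proof needs neither submodularity nor monotonicity, and it improves the factor, the additive error, and the failure probability.
It uses the diffusion model only through the identity $\Pr[T\leadsto u]=\Pr[T\cap\mathcal{R}_{u,i}\ne\emptyset]$, so it applies equally to any model given by reachability in a random subgraph.

\end{document}
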